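# How Many Penalty Parameters Does ADMM Need? Tight Complexity under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Liu, Lin and Yang showed that the alternating direction method of multipliers (ADMM) with a geometrically increasing penalty solves non-smooth convex problems of local sharpness $\theta\in(0,1]$ in $\widetilde O(\epsilon^{-(1-\theta)})$ iterations. Their result leaves open whether the penalty has to change, and how much each change is worth. We answer both questions. Among all methods that solve the ADMM subproblems with at most $K$ distinct, adaptively chosen penalties, the optimal complexity is $\Theta(\epsilon^{-\gamma_K})$, where

$$\gamma_K=\max\Big\{1-\theta,\ \frac{1}{4(1+\omega+\dots+\omega^{K-1})}\Big\},\qquad \omega=\max\{2\theta-1,0\}.$$

Thus a single penalty attains the optimal rate if and only if $\theta\le 3/4$, and finitely many do if and only if $\theta<1$. At $\theta=1$, varying the penalty is exponentially faster than every fixed-penalty method, including those that use restarts, momentum or Anderson acceleration. The proof identifies, up to constant factors, how much progress a given penalty can make at a given error level. This also characterizes, up to a logarithmic factor, the penalty schedules that can reach a given accuracy.

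## 1 Introduction

We study the convex problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+\psi(Ax).\tag{1}$$

Here $f$ is proper, closed and convex, and may include constraints. The function $\psi$ is convex and Lipschitz, and $A$ is a matrix. ADMM accesses $f$ and $\psi$ only through two subproblems, which depend on a penalty $\beta>0$:

$$X_\beta(v)\in\arg\min_x\ f(x)+\frac\beta2\|Ax-v\|^2,\qquad Y_\beta(v)=\arg\min_y\ \psi(y)+\frac\beta2\|y-v\|^2.\tag{2}$$

The standard iteration is

$$x_k=X_\beta\Big(y_{k-1}-\frac{\lambda_{k-1}}\beta\Big),\quad y_k=Y_\beta\Big(Ax_k+\frac{\lambda_{k-1}}\beta\Big),\quad \lambda_k=\lambda_{k-1}+\beta(Ax_k-y_k).\tag{3}$$

Its speed depends strongly on $\beta$, so implementations often vary $\beta$ during a run. This has a cost, since each new value may require a new matrix factorization [3].

Xu et al. [1] asked how the benefit of a varying penalty can be quantified. Under a local error bound with exponent $\theta$, their method LA-ADMM restarts (3) and doubles $\beta$ at each restart. It improves the classical $O(1/\epsilon)$ bound [2] to $\widetilde O(\epsilon^{-(1-\theta)})$. This compares two upper bounds, only one of which uses sharpness. It does not show that changing the penalty is responsible for the gain.

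In this paper we determine the complexity as a function of the penalties a method may use.

- **Number of penalties.** With $K$ distinct values the complexity is $\Theta(\epsilon^{-\gamma_K})$, with no logarithmic gap (Theorem 4 and Table 1).
- **Range of penalties.** If $\theta<1$ and the largest penalty is at most $\Gamma$ times the smallest, the complexity is $\Theta(\epsilon^{-(1-\theta)}+(\Gamma\epsilon)^{-1/4})$ (Corollary 6).
- **Arbitrary schedules.** One explicit condition on a list of penalties is necessary for reaching a given accuracy. It is also sufficient, up to a logarithmic factor in the number of steps (Corollary 7).

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | unrestricted |
|---|---|---|---|---|---|
| $\theta\le3/4$ | $1-\theta$ | $1-\theta$ | $1-\theta$ | $1-\theta$ | $1-\theta$ |
| $\theta=5/6$ | $1/4$ | $1/6$ | $1/6$ | $1/6$ | $1/6$ |
| $\theta=9/10$ | $1/4$ | $5/36$ | $25/244$ | $1/10$ | $1/10$ |
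| $\theta=1$ | $1/4$ | $1/8$ | $1/12$ | $1/16$ | linear convergence |

Table 1: The optimal exponent of $1/\epsilon$ with $K$ distinct penalties.

## 2 Related Work

Self-adaptive penalty rules include residual balancing [4] and spectral selection [5]. Their standard convergence guarantees restrict the total variation of the penalty. Tang and Toh [6] obtain faster rates with a varying penalty under partial strong convexity. Restarting under growth conditions goes back to Nemirovski and Nesterov [7], and was developed for local error bounds in [8, 9, 1]. Our outer loop is this standard restart scheme.

Momentum was introduced into proximal methods by Güler [10]. Accelerated forms of ADMM appear in [11, 12, 13]. The closest to our algorithm is that of Li and Lin [11], who couple primal extrapolation with a growing penalty. We use their observation that extrapolation rescales the penalty, add its dual counterpart, and combine the two to handle an arbitrary penalty sequence. Our Lemma 1 is a self-dual version of the averaging argument behind anytime online-to-batch conversion [14]. For quadratic problems, Zhang and White [15] showed that Krylov acceleration reduces the sensitivity of ADMM to its penalty.

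Lower bounds of order $1/\epsilon$ are known for splitting methods without sharpness [17, 11]. They do not measure the effect of restricting the penalty. For a single function, Jang, Das Gupta and Ryu [18] found the exact complexity of proximal minimization with prescribed step sizes. That setting corresponds to the middle term of our formula (5). We use the established techniques of resisting oracles, chain functions and random rotations [16, 17, 19]. The new ingredient is a sharp chain that resists penalties that are too large and too small at the same time. We know of no earlier lower bound on the number of distinct penalties a splitting method needs.

## 3 Preliminaries

Let $F_*$ and $\Omega_*$ be the optimal value and the optimal set of (1). Unmarked norms are Euclidean, and $(t)_+=\max\{t,0\}$.

**Assumption 1.** (a) $\Omega_*\neq\emptyset$, and a point $x_0$ with $F(x_0)-F_*\le1$ is given. (b) $\psi$ is $1$-Lipschitz and $\|A\|\le1$. (c) The local error bound holds:

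$$\operatorname{dist}(x,\Omega_*)\le c\,(F(x)-F_*)^\theta\quad\text{whenever }F(x)-F_*\le1.\tag{4}$$

We write $\mathcal P(\theta,c)$ for the class of such problems, in all dimensions.

**Remark:** The constants $1$ are a normalization. A problem with initial gap $\epsilon_0$ and Lipschitz constant $\rho$ is reduced to this form by rescaling. This replaces $c$ by $c\rho\|A\|\epsilon_0^{\theta-1}$ and multiplies all penalties by one constant. By convexity, an error bound on a smaller sublevel set implies (4) with a larger $c$.

For standard ADMM we assume, as usual, that the first minimum in (2) is attained. Linearized ADMM is covered by a known lifting (cf. [20]). Put $G=I-A^\top A$, append the rows of $G^{1/2}$ to $A$, and let $\psi$ ignore the new coordinates. Then $X_\beta$ is a proximal step on $f$. In our algorithms the new coordinates always have the form $G^{1/2}\xi$ and enter $X_\beta$ through $G\xi$, so the square root is never computed.

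**Definition 1** (Methods). A *step* chooses a penalty $\beta$, a query $v$ and one of the subproblems (2), and receives the minimizer and the minimum value. A *method* knows $A,x_0,\theta,c,\epsilon$, and chooses each step and its output $\hat x$ as arbitrary functions of earlier answers.

Let $N_K(\epsilon)$ be the least $T\ge 1$ such that some deterministic method achieves $F(\hat x)-F_*\le\epsilon$ on every problem of $\mathcal P(\theta,c)$, with $T$ steps and at most $K$ distinct penalties in each run.

**Definition 2** (Efficiency). The efficiency of the penalty $\beta$ at the error level $\delta\in(0,1]$ is

$$e_\delta(\beta)=\min\Big\{\frac{\delta^{1-\theta}}{c},\ \ \frac{\delta^{1/2-\theta}}{c\sqrt\beta},\ \ \sqrt{\beta\delta}\Big\}.\tag{5}$$

The next two sections show that a method can get past level $\delta$ when, and only when, the efficiencies of its steps add up to a constant.

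## 4 ADMM with Arbitrary Penalties

Algorithm 1 solves its subproblems with given penalties $\beta_k$, but imitates ADMM with a reference penalty $b$. It extrapolates the primal variables when $\beta_k$ is too large, and the dual variables when $\beta_k$ is too small. If every $\beta_k$ equals $b$, it is (3) with averaging.

---

**Algorithm 1** M-ADMM$(x_0,b,\beta_1,\dots,\beta_t)$

**Initialize:** $W_0=0$, $s_0=Ax_0$, $\lambda_0=0$, and $\bar x_0,\bar y_0,\bar p_0,\bar q_0=0$.

**For** $k=1,\dots,t$:

1. Set $\kappa_k=\max\{\beta_k/b,\ b/\beta_k\}$. Let $w_k$ be the largest $w\le1$ with $\kappa_kw^2\le W_{k-1}+w$, and set $W_k=W_{k-1}+w_k$.
2. Set $(m_k,m_k')=(\kappa_kw_k,1)$ if $\beta_k\ge b$, and $(m_k,m_k')=(1,\kappa_kw_k)$ otherwise.
3. Compute $x_k=X_{\beta_k}(v)$ and $p_k=\beta_k(Ax_k-v)$, where
$$v=\frac{s_{k-1}+(m_k-1)A\bar x_{k-1}}{m_k}-\frac{\lambda_{k-1}+(m'_k-1)\bar p_{k-1}}{m'_k\beta_k}.$$
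4. Set $\tilde x_k=\bar x_{k-1}+m_k(x_k-\bar x_{k-1})$ and $\tilde p_k=\bar p_{k-1}+m_k'(p_k-\bar p_{k-1})$.
5. Compute $y_k=Y_{\beta_k}(v')$ and $q_k=\beta_k(v'-y_k)$, where
$$v'=\frac{A\tilde x_k+(m_k-1)\bar y_{k-1}}{m_k}+\frac{\lambda_{k-1}+(m'_k-1)\bar q_{k-1}}{m'_k\beta_k}.$$
6. Set $\tilde y_k=\bar y_{k-1}+m_k(y_k-\bar y_{k-1})$ and $\tilde q_k=\bar q_{k-1}+m_k'(q_k-\bar q_{k-1})$.
7. Set $s_k=s_{k-1}+(w_k/b)(\tilde p_k-\tilde q_k)$ and $\lambda_k=\lambda_{k-1}+w_kb(A\tilde x_k-\tilde y_k)$.
8. For each $z\in\{x,y,p,q\}$, set $\bar z_k=(W_{k-1}\bar z_{k-1}+w_k\tilde z_k)/W_k$.

**Output:** $\bar x_t$.

---

Each iteration consists of two steps. All proofs are in the supplement.

**Proposition 1.** *Under Assumption 1(b), for every $x\in\operatorname{dom}f$,*

$$F(\bar x_t)-F(x)\le\frac{b\|x-x_0\|^2+1/b}{2W_t}.$$

*For each $k$, either $w_k=1$ or $\sqrt{W_k}-\sqrt{W_{k-1}}\ge1/(2\sqrt{\kappa_k})$.*

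**Remark:** Take a constant penalty $\beta$ and $b=1/R$, where $R\ge\|x-x_0\|$. The error is then $O\big(R/t+(\beta R^2+1/\beta)/t^2\big)$. The corresponding bound for (3) is $O\big((\beta R^2+1/\beta)/t\big)$ [1, Corollary 1].

Algorithm 2 restarts this method and updates the reference penalty at each restart.

---

**Algorithm 2** M-ADMM with Restarting

**Input:** $x=x_0$, an accuracy $\epsilon$, and a sequence of penalties.

**For** $\delta=1,\frac12,\frac14,\dots$, as long as $\delta>\epsilon$:

1. Take penalties $\beta_1,\dots,\beta_t$ from the sequence until $\sum_ke_\delta(\beta_k)\ge5$.
2. Replace $x$ by M-ADMM$(x,\ 1/(c\delta^\theta),\ \beta_1,\dots,\beta_t)$.

**Output:** $x$.

---

**Theorem 2.** *Let Assumption 1 hold, and suppose $F(x)-F_*\le\delta\le1$ and $\sum_{k\le t}e_\delta(\beta_k)\ge5$. Then the output of M-ADMM$(x,1/(c\delta^\theta),\beta_1,\dots,\beta_t)$ has error at most $\delta/2$. Consequently the output of Algorithm 2 has error at most $\epsilon$.*

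## 5 Lower Bounds and the Optimal Complexity

The converse of Theorem 2 holds at several error levels on the same problem. This is what allows us to treat adaptively chosen penalties.

**Theorem 3.** *Let $c\ge16$ and $\delta_1,\dots,\delta_J\in(0,1]$. Let $\alpha_1,\dots,\alpha_T>0$ satisfy $\sum_k\alpha_k\le1/(300J^2)$. For a run with step penalties $\beta_1,\dots,\beta_T$ and output $\hat x$, consider the property*

$$\text{for every }i:\qquad e_{\delta_i}(\beta_k)\le\alpha_k\ \text{ for all }k\quad\Longrightarrow\quad F(\hat x)-F_*>\frac{\delta_i}{5J}.\tag{6}$$

*There is a family of problems in $\mathcal P(\theta,c)$, with $A=I$, $x_0=0$ and compact $\Omega_*$, such that:*

*(a) For every deterministic method, (6) holds on some problem of the family.*

*(b) On every problem of the family, (6) holds for every run whose queries and output lie in the linear span of the earlier minimizers.*

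*(c) For every $M,\eta>0$ there is a distribution on the family under which (6) holds with probability at least $1-\eta$, for every randomized method whose queries and output have norm at most $M$.*

**Remark:** Part (b) covers ADMM started from zero with any restarts, averaging, momentum, or Halpern or Anderson acceleration. The penalties and coefficients may be chosen with full knowledge of the problem, so tuning in hindsight does not help.

Our main result follows from Theorems 2 and 3. Put $\omega=(2\theta-1)_+$ and $S_K=1+\omega+\dots+\omega^{K-1}$.

**Theorem 4.** *Fix $\theta\in(0,1]$, $c\ge16$ and $K\ge1$. As $\epsilon\to0$,*

$$N_K(\epsilon)=\Theta(\epsilon^{-\gamma_K}),\qquad\gamma_K=\max\Big\{1-\theta,\ \frac1{4S_K}\Big\}.$$

*Algorithm 2 attains this bound with at most $K-1$ changes of penalty. Every method needs $\Omega(\epsilon^{-(1-\theta)})$ steps, however many penalties it uses.*

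**Remark:** We have $\gamma_K=1-\theta$ exactly when $\omega^K\le1/2$. Hence $K$ penalties are as good as arbitrarily many if and only if

$$\theta\le\tfrac12\big(1+2^{-1/K}\big).$$

For $K=1,2,3$ the thresholds are $3/4$, about $0.854$, and about $0.897$. The lower bounds here and in Section 6 use only (6), so they also hold in the settings of Theorem 3(b) and (c). The upper bounds do not need $c\ge16$.

## 6 Applications

Throughout this section $c\ge16$ and $\epsilon\le1/10$.

**Generalized LASSO.** With the squared loss, the generalized LASSO has $\theta=1/2$ [1], and $X_\beta$ solves a linear system that depends on $\beta$. One factorization therefore gives $O(\epsilon^{-1/2})$ iterations, whereas LA-ADMM uses logarithmically many. With piecewise linear losses, $\theta=1$ and LA-ADMM converges linearly. On the class of all problems with $\theta=1$, its logarithmic number of penalties is nearly unavoidable.

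**Corollary 5.** *On $\mathcal P(1,c)$, every method whose complexity is polynomial in $\log(1/\epsilon)$ uses $\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ distinct penalties in the worst case. A number of penalties of this order suffices for complexity $O(\log^{5/4}(1/\epsilon))$.*

**Self-adaptive rules.** A fixed summable bound on the relative changes of $\beta$, as in [4], confines the penalty to a bounded range. For $\theta>3/4$, this safeguard rules out the optimal rate.

**Corollary 6.** *Let $\theta<1$ and $\Gamma\ge1$. Among methods with $\max_k\beta_k\le\Gamma\min_k\beta_k$ in every run, the optimal complexity on $\mathcal P(\theta,c)$ is*

$$\Theta\big(\epsilon^{-(1-\theta)}+(\Gamma\epsilon)^{-1/4}\big),$$

*with constants independent of $\Gamma$. For $\theta=1$ the same holds up to an additive $O(\log(1/\epsilon))$.*

**Prescribed schedules.** Any proposed schedule can be tested by evaluating a sum at each level.

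**Corollary 7.** *If a method with prescribed step penalties $\beta_1,\dots,\beta_T$ reaches accuracy $\epsilon/5$ on all of $\mathcal P(\theta,c)$, then*

$$\sum_{k=1}^Te_\delta(\beta_k)>\frac1{300}\qquad\text{for all }\delta\in[\epsilon,1].\tag{7}$$

*Conversely, if (7) holds, then Algorithm 2, cycling through this list, reaches accuracy $\epsilon$ within $1500\,T\lceil\log_2(1/\epsilon)\rceil$ iterations.*

## 7 Conclusion

We have determined how the optimal complexity of ADMM-type methods under a local error bound depends on the number and the range of their penalties. Changing the penalty improves the optimal rate exactly when $\theta>3/4$, and the improvement is exponential at $\theta=1$.

These are dimension-free worst-case results for exactly solved subproblems, and individual problems can be easier. Like the basic method of [1], Algorithm 2 uses $\theta$ and $c$. We make no claim about the stochastic setting, where $f$ is accessed through bounded subgradients.

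---

# Supplementary Materials

## 1 Proof of Proposition 1

The value $w=1/\kappa_k$ is admissible in line 1, so $\kappa_kw_k\ge1$. Also $\kappa_kw_k^2\le W_k$. Therefore

$$1\le m_k,m_k'\le W_k/w_k,\qquad\min\{m_k,m_k'\}=1.\tag{8}$$

In particular $m_1=m_1'=1$. If $w_k<1$, then $\kappa_kw_k^2=W_k$, and

$$\sqrt{W_k}-\sqrt{W_{k-1}}\ge\frac{w_k}{2\sqrt{W_k}}=\frac1{2\sqrt{\kappa_k}}.$$

This proves the second claim. For the first, we show that extrapolated pairs can be used in place of true subgradient pairs.

**Lemma 1.** *Let $h$ be proper, closed and convex, and let $g_k\in\partial h(z_k)$. Define*

$$\tilde z_k=\bar z_{k-1}+m_k(z_k-\bar z_{k-1}),\qquad\tilde g_k=\bar g_{k-1}+m_k'(g_k-\bar g_{k-1}),$$

*with averages $\bar z_k,\bar g_k$ as in line 8. If (8) holds, then for every $z\in\operatorname{dom}h$,*

$$W_t\big(h(\bar z_t)-h(z)\big)\le\sum_{k=1}^tw_k\langle\tilde g_k,\tilde z_k-z\rangle.$$

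*Proof.* Let $\Phi_k=W_k[h(\bar z_k)+h^*(\bar g_k)]$, where $h^*$ is the convex conjugate. Fenchel's equality gives $\Phi_1=w_1\langle\tilde g_1,\tilde z_1\rangle$.

For $k\ge2$, the point $\bar z_k$ is a convex combination of $\bar z_{k-1}$ and $z_k$, with weight $w_km_k/W_k$ on $z_k$. Hence

$$\begin{aligned}W_kh(\bar z_k)-W_{k-1}h(\bar z_{k-1})&\le w_k\big[h(z_k)+(m_k-1)(h(z_k)-h(\bar z_{k-1}))\big]\\&\le w_k\big[h(z_k)+\langle g_k,\tilde z_k-z_k\rangle\big].\end{aligned}$$

Since $z_k\in\partial h^*(g_k)$, the same argument gives

$$W_kh^*(\bar g_k)-W_{k-1}h^*(\bar g_{k-1})\le w_k\big[h^*(g_k)+\langle\tilde g_k-g_k,z_k\rangle\big].$$

Add these inequalities and use $h(z_k)+h^*(g_k)=\langle g_k,z_k\rangle$:

$$\Phi_k-\Phi_{k-1}\le w_k\big[\langle\tilde g_k,\tilde z_k\rangle-\langle\tilde g_k-g_k,\tilde z_k-z_k\rangle\big].$$

The last inner product is zero because $m_k=1$ or $m_k'=1$. Summing over $k$, and using $\sum_kw_k\tilde g_k=W_t\bar g_t$, we get

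$$\sum_kw_k\langle\tilde g_k,\tilde z_k-z\rangle\ge W_t\big[h(\bar z_t)+h^*(\bar g_t)-\langle\bar g_t,z\rangle\big]\ge W_t\big[h(\bar z_t)-h(z)\big].\qquad\square$$

*Proof of Proposition 1.* The optimality conditions of (2) give $-A^\top p_k\in\partial f(x_k)$ and $q_k\in\partial\psi(y_k)$. Fix $\lambda$ and put $y=Ax$. Applying Lemma 1 to $f$ and to $\psi$ yields

$$W_t\big[f(\bar x_t)+\psi(\bar y_t)+\langle\lambda,A\bar x_t-\bar y_t\rangle-F(x)\big]\le\sum_kw_kE_k,\tag{9}$$

where

$$E_k=\langle\lambda-\tilde p_k,A\tilde x_k-\tilde y_k\rangle-\langle\tilde p_k-\tilde q_k,\tilde y_k-y\rangle.$$

Let $b_k=\beta_km_k'/m_k$. It equals $b/w_k$ if $\beta_k\ge b$, and $bw_k$ otherwise. Since $w_k\le1$, in both cases

$$w_kb\le b_k\le b/w_k.\tag{10}$$

Write $r=A\tilde x_k-\tilde y_k$ and $d=\tilde y_k-s_{k-1}$. Substituting $v$ and $v'$ into lines 3–6 gives

$$\tilde p_k=\lambda_{k-1}+b_k(r+d),\qquad\tilde q_k=\lambda_{k-1}+b_kr.$$

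Put $\ell_k=\langle\lambda-\lambda_{k-1},r\rangle+b_k\langle d,y-s_{k-1}\rangle$. Then

$$E_k=\ell_k-b_k\big(\|r\|^2+\langle r,d\rangle+\|d\|^2\big)\le\ell_k-\frac{b_k}2\big(\|r\|^2+\|d\|^2\big).$$

Define $V_k=\frac b2\|s_k-y\|^2+\frac1{2b}\|\lambda_k-\lambda\|^2$. Line 7 and (10) give

$$V_{k-1}-V_k=w_k\Big[\ell_k-\frac{w_kb}2\|r\|^2-\frac{w_kb_k^2}{2b}\|d\|^2\Big]\ge w_kE_k.$$

So the right side of (9) is at most $V_0$.

Choose $\|\lambda\|\le1$ with $\langle\lambda,A\bar x_t-\bar y_t\rangle=\|A\bar x_t-\bar y_t\|$. Since $\psi$ is $1$-Lipschitz, the bracket in (9) is at least $F(\bar x_t)-F(x)$. Finally, $V_0\le\frac b2\|x-x_0\|^2+\frac1{2b}$. $\square$

## 2 Proof of Theorem 2

Put $R=c\delta^\theta$ and $N=R/\delta$. By (4), the starting point is within distance $R$ of $\Omega_*$. Proposition 1 with $b=1/R$ bounds the final error by $R/W_t$. It therefore suffices to show $W_t\ge2N$.

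Here $\kappa_k=\max\{\beta_kR,1/(\beta_kR)\}$, so

$$e_\delta(\beta_k)=\min\{1/N,\ 1/\sqrt{N\kappa_k}\}.$$

Consider the increasing function $\phi(W)=W/N+2\sqrt{W/N}$. The second claim of Proposition 1 gives $\phi(W_k)-\phi(W_{k-1})\ge e_\delta(\beta_k)$. Hence

$$\phi(W_t)\ge5>2+2\sqrt2=\phi(2N).$$

The statement about Algorithm 2 follows by induction over its stages. $\square$

## 3 Proof of Theorem 3

We build one chain of hinge functions for each level $\delta_i$. Block $k$ of the chain hides all later blocks from any step whose efficiency is at most $\alpha_k$. Notation introduced in this section is local to it.

### 3.1 The hard problems

Let $n=T+1$. Set $a_k=12J^2\alpha_k$ for $k\le T$, and $a_n=1/600$. Then $\sum_{k=1}^na_k\le1/24$. Let $\tau=\min_{1\le k\le n}a_k$. Set $\pi_k=a_k$ for $k\le T$, and $\pi_n=1/2$.

For $u,z,\sigma\in\mathbb R^n$, with the conventions $z_0=1$ and $a_0=0$, define

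$$H(u,z,\sigma)=\sum_{k=1}^n\Big[(z_{k-1}-u_k-3a_{k-1})_++(u_k-z_k-\sigma_k-3a_k)_++\pi_k(z_k-a_k)_++\iota(u_k\le1)\Big].$$

Here $\iota$ is $0$ when its condition holds and $+\infty$ otherwise. We call the $k$-th bracket *block $k$*, and its second term the *middle hinge*.

For a level $\delta$, let $r=c\delta^\theta/(12J^2)$. Take $D\ge3n$, an orthonormal system $U_1,Z_1,\dots,U_n,Z_n$ in $\mathbb R^D$, and an orthonormal system $V_1,\dots,V_n$ in a second copy of $\mathbb R^D$. The *chain* at level $\delta$ is the function $\frac\delta JH(u,z,\sigma)$ of $(p,q)\in\mathbb R^D\times\mathbb R^D$, where

$$u_k=\frac{\langle U_k,p\rangle}{r\sqrt{a_k}},\qquad z_k=\frac{\langle Z_k,p\rangle}{r\sqrt{a_k}},\qquad\sigma_k=\frac{\sqrt{a_k}\,\langle V_k,q\rangle}{\delta}.\tag{11}$$

We call $u_k,z_k,\sigma_k$ the coordinates of block $k$.

Take one chain for each $\delta_i$, with radius $r_i$, on its own variables $(p^i,q^i)$. With $x=(p^i,q^i)_{i\le J}$, define

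$$\mathcal C=\{x:\|p^i\|\le r_i,\ q^i=0\text{ for all }i\},\qquad F(x)=\sum_{i=1}^J\frac{\delta_i}JH(u^i,z^i,\sigma^i)+\frac12\operatorname{dist}(x,\mathcal C).$$

Let $\psi$ consist of the distance term and, in each chain $i$, the middle hinges of the blocks with $a_k\ge\delta_i/r_i$. Let $f$ consist of all the other terms. The family in Theorem 3 is obtained by varying $D$ and the orthonormal systems.

**Lemma 2.** *With $A=I$ and $x_0=0$, this problem belongs to $\mathcal P(\theta,c)$, and $\Omega_*$ is compact. If $|z_n^i|\le\tau$ at a point $x$, then $F(x)-F_*>\delta_i/(5J)$.*

*Proof.* **Lipschitz constant.** Consider a middle hinge assigned to $\psi$, including its factor $\delta/J$. The gradient of its affine piece has squared norm

$$\frac1{J^2}\Big(\frac{2\delta^2}{r^2a_k}+a_k\Big)\le\frac{3a_k}{J^2}.$$

These gradients are mutually orthogonal. So $\psi$ is Lipschitz with constant at most $1/2+\sqrt{1/8}<1$.

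**Growth of $H$.** Put $\xi_k=z_{k-1}-u_k-3a_{k-1}$ and $\zeta_k=u_k-z_k-3a_k$. Let $(u^*,z^*)$ be the point where all $\xi_k$ and $\zeta_k$ vanish. Its entries lie in $[3/4,1]$. Let $H^*=H(u^*,z^*,0)$.

We have $z_k-z_k^*=-\sum_{j\le k}(\xi_j+\zeta_j)$. Also $(z_k-a_k)_+\ge z_k-a_k$, with equality at $z^*_k$. Writing $\Pi_j=\sum_{k\ge j}\pi_k\in[\frac12,\frac23]$, we obtain

$$H(u,z,0)-H^*\ge\sum_j\big[(\xi_j)_+-\Pi_j\xi_j+(\zeta_j)_+-\Pi_j\zeta_j\big]\ge\frac13\sum_j\big(|\xi_j|+|\zeta_j|\big)\ge\frac\Delta3,$$

where $\Delta=\|(u,z)-(u^*,z^*)\|_\infty$.

**Growth of $F$.** We have $H(u,z,\sigma)\ge H(u,z,0)-\|\sigma\|_1$, and Cauchy–Schwarz gives $\delta\|\sigma\|_1\le\|q\|/\sqrt{24}$. Let $d=\operatorname{dist}(x,\mathcal C)$. Since $\|q^i\|\le d$ and $1/2-1/\sqrt{24}>1/4$,

$$F(x)-\sum_i\frac{\delta_i}JH^*\ge\sum_i\frac{\delta_i\Delta_i}{3J}+\frac d4.\tag{12}$$

In each chain, the point $p_*=r\sum_k\sqrt{a_k}(u_k^*U_k+z_k^*Z_k)$ has $\Delta=0$ and $\|p_*\|\le r/\sqrt{12}\le r/3$. Hence $F_*=\sum_i\delta_iH^*/J$, and

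$$\Omega_*=\{x\in\mathcal C:\Delta_i=0\text{ for all }i\}$$

is nonempty and compact. Since $H(0)=1$ and $H^*\ge0$, we have $F(0)-F_*\le1$.

If $|z_n^i|\le\tau$, then $\Delta_i\ge3/4-1/600>3/5$. So (12) gives the last claim of the lemma.

**Error bound.** In one chain, let $P=\{p:\Delta=0,\ \|p\|\le r\}$ and $d'=(\|p\|-r)_+$. The projection $p'$ of $p$ onto the affine space $\{\Delta=0\}$ satisfies $\|p-p'\|\le r\Delta/3$.

If $\|p'\|\le r$, then $p'\in P$. Otherwise $\|p'\|=r+t$ with $0<t\le d'+r\Delta/3$. Move $p'$ toward $p_*$ by the fraction $t/(\|p'\|-r/3)$ of the segment. The resulting point lies in $P$, and the distance moved is at most

$$t\,\frac{\|p'\|+r/3}{\|p'\|-r/3}\le2t.$$

In both cases $\operatorname{dist}(p,P)\le r\Delta+2d'$. Also $\operatorname{dist}(p,P)\le\|p-p_*\|\le2r+d'$. Since $d^2=\sum_i\big((d_i')^2+\|q^i\|^2\big)$, combining the chains gives

$$\operatorname{dist}(x,\Omega_*)\le2\sum_ir_i\min\{\Delta_i,1\}+2d.$$

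Now let $g=F(x)-F_*\le1$. By (12), $d\le4g^\theta$ and $\min\{\Delta_i,1\}\le3J(g/\delta_i)^\theta$. Therefore

$$\operatorname{dist}(x,\Omega_*)\le(c/2+8)g^\theta\le cg^\theta.\qquad\square$$

### 3.2 One step reveals one block

**Lemma 3.** *Fix $k\le T$, a step with penalty $\beta$ and query $v$, and a set $\mathcal I$ of chains. Suppose that for each $i\in\mathcal I$:*

- *$e_{\delta_i}(\beta)\le\alpha_k$;*
- *the coordinates of $v$ in blocks $j\ge k$ of chain $i$ have absolute value at most $\tau$.*

*Then the answer is unchanged if blocks $j>k$ of these chains are deleted from $f$ and $\psi$. Moreover, each coordinate of those blocks is no larger in absolute value at the minimizer than at $v$.*

*Proof.* Let $x$ be the minimizer after the deletion. The deleted terms are nonnegative and the minimizer is unique. For the first claim it therefore suffices to show that the deleted terms vanish at $x$.

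**A step on $\psi$.** Let $Q$ be the reflection along one of the vectors $U_j,Z_j,V_j$ of a deleted block. The truncated $\psi$ is invariant under $Q$, so its proximal map commutes with $Q$. That map is nonexpansive, so $\|x-Qx\|\le\|v-Qv\|$. This is the claim about the coordinates. Each deleted middle hinge then has argument at most $3\tau-3a_j\le0$.

**A step on $f$.** The truncated $f$ does not depend on the coordinates of the deleted blocks, so these are the same at $x$ and at $v$. We claim that $z_k\le2a_k$ at $x$ in each chain of $\mathcal I$. Given this, $z_k-u_{k+1}-3a_k\le0$. Every other deleted term vanishes because its coordinates are bounded by $\tau$.

Suppose instead that $z_k>2a_k$ in one of these chains, with level $\delta$ and radius $r$. Let $z_k^0,\sigma_k^0$ be the corresponding coordinates of $v$. Let $\chi\in[0,1]$ be the multiplier of the $k$-th middle hinge in the optimality conditions, with $\chi=0$ if that hinge belongs to $\psi$.

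Divide the objective by $\delta/J$. By (11), the optimality conditions in $z_k$ and $\sigma_k$ are

$$\chi=a_k+\frac{J\beta r^2a_k}{\delta}(z_k-z_k^0),\qquad\chi=\frac{J\beta\delta}{a_k}(\sigma_k-\sigma_k^0).$$

Since $z_k-z_k^0>a_k$, the first equation gives $\chi>a_k$. We draw three conclusions.

1. Since $\chi>0$, the hinge belongs to $f$. Thus $a_k<\delta/r$.
2. Since $\chi\le1$, the first equation gives $a_k^2<\delta/(J\beta r^2)$.
3. Since $\chi>0$, the argument of the hinge is nonnegative. So $\sigma_k\le u_k-z_k-3a_k<1-5a_k$, and $\sigma_k-\sigma_k^0<1$. The second equation and $\chi>a_k$ give $a_k^2<J\beta\delta$.

Substitute $a_k=12J^2\alpha_k$ and $r=c\delta^\theta/(12J^2)$. The three inequalities imply that $\alpha_k$ is smaller than each of the three terms in (5). This contradicts $e_\delta(\beta)\le\alpha_k$. $\square$

### 3.3 Completing the proof

Call chain $i$ *intact at step $k$* if $e_{\delta_i}(\beta_l)\le\alpha_l$ for all $l\le k$. Treat the output as query number $n$. By Lemma 2, it suffices to show that $|z_n^i|\le\tau$ at the output whenever chain $i$ is intact at step $T$.

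**(a)** We choose the orthonormal vectors during the run. After seeing the penalty and the query of step $k$, choose the three vectors of block $k$ in each intact chain. In a chain that has just ceased to be intact, choose all remaining vectors. After seeing the output, choose any vectors still missing.

Each new vector is taken orthogonal to the earlier vectors of its system and to the corresponding components of all queries so far. This is possible because $D\ge3n$.

Answer step $k$ using the problem in which blocks $j>k$ of the intact chains are deleted. This uses only vectors already chosen. In the completed problem, query $k$ has zero coordinates in blocks $j\ge k$ of those chains. By Lemma 3, every answer is correct for the completed problem. In each chain that stays intact, the output has $z_n=0$.

**(b)** Fix any orthonormal systems and a chain that is intact at step $T$. The first query is zero. By Lemma 3 and induction, minimizer $k$ has zero coordinates in blocks $j>k$ of that chain. By the span condition, so does query $k+1$. In particular, the output has $z_n=0$.

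**(c)** Draw all the orthonormal systems independently and uniformly. Fix $i$, and condition on the other chains and on the randomness of the method. Consider a simulated run in which step $k$ is always answered with blocks $j>k$ of chain $i$ deleted.

In this run, query $k$ depends only on the vectors of blocks $j<k$. Given those vectors, each vector of a block $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $D-2n$. Its inner product with the corresponding component of query $k$ has second moment at most $M^2/(D-2n)$.

There are at most $3n^2$ such pairs, and the scale factors in (11) do not depend on $D$. By Chebyshev's inequality, for large $D$ all these coordinates are at most $\tau$ in absolute value with probability at least $1-\eta/J$.

On this event, Lemma 3 shows that the true and simulated runs agree as long as chain $i$ is intact. If it is intact at step $T$, the output has $|z_n^i|\le\tau$. A union bound over $i$ completes the proof. $\square$

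## 4 Proof of Theorem 4

Set $S_0=0$, so that $S_i=1+\omega S_{i-1}$.

**Upper bound.** Run Algorithm 2 with a constant penalty within each stage. By (5), the stage at level $\delta$ with penalty $\beta$ takes at most

$$1+5\Big[c\,\delta^{\theta-1}+c\sqrt\beta\,\delta^{\theta-1/2}+(\beta\delta)^{-1/2}\Big]\tag{13}$$

iterations. Over all stages, the terms $1+5c\delta^{\theta-1}$ sum to $O(\epsilon^{\theta-1})$ if $\theta<1$, and to $O(\log(1/\epsilon))$ if $\theta=1$. Both are $O(\epsilon^{-\gamma_K})$. It remains to bound the last two terms of (13).

If $\theta\le1/2$, use $\beta=\epsilon^{-\theta}$ throughout. Both terms are $O(\epsilon^{-(1-\theta)/2})$ in every stage, so their total is $O(\epsilon^{\theta-1})$.

If $\theta>1/2$, put $\nu=\epsilon^{-\gamma_K}$ and $d_i=\nu^{-4S_i}$. Then $d_0=1$, $d_i=d_{i-1}^\omega\nu^{-4}$ and $d_K\le\epsilon$. At the levels $\delta\in(d_i,d_{i-1}]$, use the penalty

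$$\beta^{(i)}=\nu^2d_{i-1}^{-\omega}=\frac1{\nu^2d_i}.$$

The last two terms in the bracket of (13) become $c\nu(\delta/d_{i-1})^{\omega/2}$ and $\nu(d_i/\delta)^{1/2}$. Over the dyadic levels in $(d_i,d_{i-1}]$, each forms a geometric series with sum $O(\nu)$. The total is $O(K\nu)$, with a constant depending only on $\theta$ and $c$.

**Lower bound.** Suppose a method reaches accuracy $\epsilon\le1/5$ in $T$ steps on every problem of $\mathcal P(\theta,c)$.

First apply Theorem 3 with $J=1$, $\delta_1=5\epsilon$ and $\alpha_k=1/(300T)$. Some step must have efficiency greater than $1/(300T)$. The first term of (5) then gives

$$T>\frac c{300}(5\epsilon)^{\theta-1},\tag{14}$$

whatever the number of penalties. This settles the case $\theta\le1/2$.

Now let $\theta>1/2$, and suppose the method uses at most $K$ penalties in each run. Put $L=300(K+1)^2T$ and $\delta_i=L^{-4S_i}$ for $i\ge0$. Apply Theorem 3 with $\alpha_k=1/L$ and the $J=K+1$ levels $\delta_0,\dots,\delta_K$.

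If $e_{\delta_i}(\beta)>1/L$, then the last two terms of (5), together with $c\ge1$, give

$$\frac1{L^2\delta_i}<\beta<L^2\delta_i^{-\omega}=\frac1{L^2\delta_{i+1}}.$$

These $K+1$ intervals are disjoint. One of them therefore contains none of the penalties of the run. By (6), $\epsilon>\delta_K/(5(K+1))$, that is,

$$T>\frac{\big(5(K+1)\epsilon\big)^{-1/(4S_K)}}{300(K+1)^2}.\tag{15}$$

Together, (14) and (15) prove the lower bound. $\square$

## 5 Proofs of Corollaries 5–7

*Proof of Corollary 5.* For $\theta=1$ we have $S_K=K$, and we may assume $K\le T$. Then (15) implies

$$4K\log\big(300(T+1)^3\big)>\log\frac1{5(T+1)\epsilon}.$$

When $T$ is polynomial in $\log(1/\epsilon)$, this is the stated lower bound on $K$.

The upper bound in the proof of Theorem 4 is $O(K\epsilon^{-1/(4K)}+\log(1/\epsilon))$, uniformly in $K$. Taking $K=\lceil\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$ gives $\epsilon^{-1/(4K)}\le\log^{1/4}(1/\epsilon)$, which proves the second claim. $\square$

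*Proof of Corollary 6.* Apply Theorem 3 with the two levels $1$ and $10\epsilon$, and with $\alpha_k=1/L$, where $L=1200T$. A successful run must contain a step of efficiency greater than $1/L$ at each level. It therefore uses a penalty below $L^2$ and a penalty above $1/(10\epsilon L^2)$. Hence $\Gamma>1/(10\epsilon L^4)$, so

$$T>(10\Gamma\epsilon)^{-1/4}/1200.$$

Together with (14), this gives the lower bound.

For $\theta\le1/2$, the upper bound is Theorem 4 with $K=1$. For $\theta>1/2$, let $\nu=(\Gamma\epsilon)^{-1/4}$. At level $\delta$, use the point $\beta$ of $[\nu^2,\Gamma\nu^2]$ nearest to $\delta^{-\theta}$. Then

$$\sqrt\beta\,\delta^{\theta-1/2}\le\nu\delta^{\omega/2}+\delta^{(\theta-1)/2},\qquad(\beta\delta)^{-1/2}\le\nu(\epsilon/\delta)^{1/2}+\delta^{(\theta-1)/2}.$$

Summing (13) over the stages gives $O(\nu+\epsilon^{\theta-1})$ if $\theta<1$, and $O(\nu+\log(1/\epsilon))$ if $\theta=1$. $\square$

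*Proof of Corollary 7.* Suppose (7) fails at some $\delta\ge\epsilon$. Theorem 3 with $J=1$ and $\alpha_k=e_\delta(\beta_k)$ gives a problem on which the error exceeds $\delta/5\ge\epsilon/5$.

Conversely, suppose (7) holds. At every level used by Algorithm 2, any $T$ consecutive terms of the repeated list have total efficiency greater than $1/300$. Each of the $\lceil\log_2(1/\epsilon)\rceil$ stages therefore ends within $1500T$ iterations, and Theorem 2 applies. $\square$
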